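# Two-Relay Coded Caching under Symmetric Demands: MDS Placement Is Optimal without Direct Users, but One Occasional Direct User Can Require Nonlinear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satellite serves users through two cache-aided relays with overlapping coverage. We ask whether maximum distance separable (MDS) codes and XORs suffice to minimize the backhaul load when demands are symmetric in the files. The answer depends on the usual assumption that no user is served directly by the satellite. If there are no direct users, or if the number of files they request is known at placement, we determine exactly the loads achievable for all demand types at once, for any library and cache sizes. Layered MDS placements attain all of them. One direct user who may or may not be present changes the answer. For every $N\ge3$ files and equal caches of size $0<M\le 2N/9$, there is a distribution of user locations, with independent uniform requests, under which a placement built from AND and OR beats every linear placement. In an explicit three-file instance with distinct requests, Shannon inequalities also fail to give the optimal load.

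## I. Introduction

Backhaul capacity is scarce in satellite networks, while storage on the ground is cheap. Relays can fill their caches when the network is idle (*placement phase*), so that the satellite has less to send once the requests are known (*delivery phase*).

Recayte [1] studied a satellite with two relays, whose users reach one relay or both. That work computes the average backhaul load of two linear schemes: MDS caching [2], and edge coded caching (ECC), which applies the XOR delivery of Maddah-Ali and Niesen [3]. It assumes that no user has a direct satellite link, and it gives no converse.

Exact results for two caches mostly concern one request per cache. In that case the peak load is known for equal [3], [4] and unequal [5] cache sizes, and the average load is known for equal ones [6]. With several requests per cache there are constant-factor bounds [7], results for small instances [8], [9], and schemes that gain from coded placement [10]. Users without a cache are studied in [11]. Sun and Jafar [12] found the optimal delivery to two receivers whose linear side information is given. For three caches and three files, Tian [4] found a corner of the Shannon-type bound that linear codes cannot reach, without deciding whether the codes or the bound are at fault.

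We ask whether the network of [1] ever needs more than MDS codes and XORs, and whether the absence of direct links matters for this. We allow arbitrary placements, assume demands that are symmetric in the files, and add users who lie outside the coverage of both relays. We prove the following.

- If the number of directly requested files is known at placement, every scheme is matched by one layered MDS scheme on all demand types simultaneously (Theorem 1). This gives the exact average and peak loads for all finite parameters. The setting of [1] with uniform requests is a special case.
- With three files and one occasional direct user, there is an instance in which the optimal load lies strictly below the best linear load and strictly above the best Shannon-type bound (Theorem 2).
- The nonlinear gain persists for independent uniform requests, every $N\ge3$ and equal caches $0<M\le2N/9$, under suitable random user locations. With up to $N$ direct users it can be proportional to the library size (Theorem 3).

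Several ingredients are known. Parities across files that are unlocked by transmissions meant for another receiver appear in [3], [5], [10]. Lemma 1(a) is the standard chain bound [6], [12], and Lemma 2 is a discrete case of Mokobodzki's decomposition from potential theory [13]. Lemma 3 is an inequality of Ingleton type [14], and AND and OR are a standard way to violate Ingleton's inequality [15]. Our use of the Zhang–Yeung inequality [16] follows the analysis of the Vámos network in [17].

*Notation.* Sets are written in calligraphic letters, and $(x)^+=\max(x,0)$. Entropies, cache sizes and loads are measured in files unless bits are named. We put $\theta=1-1/N$.

## II. System Model

The satellite holds $N$ independent files $F_1,\dots,F_N$, which are uniform strings of equal length over a finite field. We write $F_{\mathcal S}=(F_j)_{j\in\mathcal S}$. Relays $\mathsf B$ and $\mathsf W$ store functions $Z_{\mathsf B}$ and $Z_{\mathsf W}$ of the library, of sizes $M_{\mathsf B}$ and $M_{\mathsf W}$. Put $Z_2=(Z_{\mathsf B},Z_{\mathsf W})$.

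A *coverage pattern* $(u_0,u_{\mathsf B},u_{\mathsf W},u_2)$ counts the users connected to no relay (*direct users*), to $\mathsf B$ only, to $\mathsf W$ only, and to both. The *demand* $d=(\mathcal D_0,\mathcal D_{\mathsf B},\mathcal D_{\mathsf W},\mathcal D_2)$ lists the files requested by each class. The satellite broadcasts without errors a message $X$ of length $L(d)$. The four classes must decode their files from
$$X,\qquad (X,Z_{\mathsf B}),\qquad (X,Z_{\mathsf W}),\qquad (X,Z_2),$$
respectively. As in [1], only the satellite transmission is charged.

For $i\in\{\mathsf B,\mathsf W\}$ let $\mathcal P_i=\mathcal D_0\cup\mathcal D_i$, and let $\mathcal T$ be the set of all requested files. The *type* of $d$ is
$$(k,p_{\mathsf B},p_{\mathsf W},t)=(|\mathcal D_0|,|\mathcal P_{\mathsf B}|,|\mathcal P_{\mathsf W}|,|\mathcal T|).$$

A load function $L$ is *achievable* if a sequence of schemes with growing file size and vanishing error probability meets it, and the cache constraints, in the limit. We write $\bar L(d)$ for the average of $L$ over all relabelings of the files in $d$.

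A demand law is *symmetric* if it is invariant under such relabelings. Independent uniform requests give a symmetric law for any fixed or random coverage pattern. The placement may depend on the law but not on its outcome. Let $\mathsf L^\star$ be the least achievable average load. Let $\mathsf L^{\rm lin}$ be the least average load when the placement is linear over some finite field and the delivery is arbitrary.

### Layered MDS Caching Scheme

Fix $0\le k<N$ and consider demands with $|\mathcal D_0|=k$. Split every file into layers of nonnegative sizes $\alpha_r,\beta_r$ (for $k\le r\le N$) and $\nu$, which sum to one.

On layer $\alpha_r$, relay $\mathsf B$ stores $N-r$ parities of the $N$ files, given by a Vandermonde matrix, and $\mathsf W$ stores nothing. Any $N-r$ columns of the matrix are independent. Thus $\mathsf B$ recovers this layer of every file once it receives this layer of any $r$ files. Layer $\beta_r$ is the same with the relays exchanged. On layer $\nu$, both relays store $N-k$ such parities. The cache constraints are
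$$\sum_r\alpha_r(N-r)+\nu(N-k)\le M_{\mathsf B},\qquad \sum_r\beta_r(N-r)+\nu(N-k)\le M_{\mathsf W}. \tag{1}$$

Delivery has two stages. In the first, the satellite sends uncoded fragments.

- On layer $\nu$ it sends the files in $\mathcal D_0$, and both relays recover the whole layer.
- On layer $\alpha_r$ it orders $\mathcal T$ with $\mathcal D_0$ first and the rest of $\mathcal P_{\mathsf W}$ next, and sends the first $\min(t,r)$ files. These include $\mathcal D_0$. Relay $\mathsf B$ now knows this layer of all of $\mathcal T$, while $\mathsf W$ lacks it for $(p_{\mathsf W}-r)^+$ files of $\mathcal P_{\mathsf W}$.
- On layer $\beta_r$ it does the same with the relays exchanged.

Each relay now knows everything that the other still needs. In the second stage the satellite concatenates the fragments needed by each relay, pads the shorter string with zeros, and sends the XOR of the two strings. A user connected to both relays takes each layer from a relay that knows it. The load is
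$$L^{\rm lay}(d)=\nu k+\sum_r(\alpha_r+\beta_r)\min(t,r)+\max\Big\{\sum_r\alpha_r(p_{\mathsf W}-r)^+,\ \sum_r\beta_r(p_{\mathsf B}-r)^+\Big\}. \tag{2}$$

**Example 1.** Let $N=3$, $k=0$ and $\alpha_1=\beta_1=1/2$, so each cache has size one. Suppose that $F_1$ is requested at $\mathsf B$, $F_2$ at $\mathsf W$, and $F_3$ in the overlap. The satellite sends the first half of $F_2$ and the second half of $F_1$. Then $\mathsf B$ decodes all first halves and $\mathsf W$ all second halves. The load is $1$, whereas ECC needs $4/3$.

### AND–OR Caching Scheme

Let $\eta=0.8112\ldots$ be the binary entropy of $1/4$, and put $\delta=2-3/(2\eta)=0.1510\ldots$. Assume $N\ge3$ and $M_{\mathsf B}=M_{\mathsf W}=M\le 2N/9$.

For each ordered triple of distinct files, reserve previously unused bits: a string $a$ of length $s$ in the first file, a string $b$ of length $s$ in the second, and strings $c,c'$ of length $\eta s+o(s)$ in the third. Let $e,e'$ be almost lossless source encoders of length $\eta s+o(s)$ for the bitwise OR and AND of $a$ and $b$. Then
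$$\mathsf B\text{ stores } e(a\vee b)\oplus c,\qquad \mathsf W\text{ stores } e'(a\wedge b)\oplus c'.$$
To first order, a triple uses $(2+2\eta)s$ library bits and $\eta s$ bits of each cache, and all files are used equally. Since $\eta/(2+2\eta)>2/9$, we can choose $s$ proportional to the file size so that each cache has size $M$ in the limit. Delivery is given by Lemma 1(b) below.

**Example 2.** Take single bits and omit compression. Without $c,c'$, the two stored bits are independent. Given $c,c'$, they reveal $a\vee b$ and $a\wedge b$. These have entropy $\eta$ each and joint entropy $3/2$, hence mutual information $\delta\eta$ bits. If $a$ or $b$ is also given, one of the two is constant and the mutual information is zero again. Lemma 3 shows that dependence between linear caches cannot disappear in this way.

## III. Entropy Profiles Applied to Caching

For $i\in\{\mathsf B,\mathsf W,2\}$, let $\Phi_i(x)$ be the average of $H(Z_i\mid F_{\mathcal S})$ over all sets of $x$ files. We call these three sequences the *profile* of the placement. The decrement $\varphi_i(x)=\Phi_i(x-1)-\Phi_i(x)$ is the average of $1-H(F_j\mid Z_i,F_{\mathcal S})$ over $|\mathcal S|=x-1$ and $j\notin\mathcal S$. Conditioning reduces entropy, so
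$$\Phi_i(N)=0,\qquad 0\le\varphi_i(1)\le\dots\le\varphi_i(N)\le1. \tag{3}$$
Also $\Phi_i(0)\le M_i$ for each relay. The average of $I(Z_{\mathsf B};Z_{\mathsf W}\mid F_{\mathcal S})$ over $|\mathcal S|=x$ is
$$J(x)=\Phi_{\mathsf B}(x)+\Phi_{\mathsf W}(x)-\Phi_2(x)\ge0. \tag{4}$$
For a sequence of schemes, we pass to a subsequence on which the profile converges and work with the limit.

**Lemma 1.** *(a) Every achievable load satisfies, for $i\in\{\mathsf B,\mathsf W\}$,*
$$\bar L(d)\ge t-\big[\Phi_i(k)-\Phi_i(p_i)+\Phi_2(p_i)-\Phi_2(t)\big]. \tag{5}$$
*(b) Any placement, repeated over many independent blocks, has a delivery that attains (5) with $i=\mathsf B$ whenever $\mathcal D_{\mathsf W}=\emptyset$, and with $i=\mathsf W$ whenever $\mathcal D_{\mathsf B}=\emptyset$.*

*Proof.* By the chain rule, and since conditioning reduces entropy,
$$H(X)\ge I(X;F_{\mathcal D_0})+I(X;F_{\mathcal P_i}\mid Z_i,F_{\mathcal D_0})+I(X;F_{\mathcal T}\mid Z_2,F_{\mathcal P_i}).$$
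By Fano's inequality, the right side equals, up to a vanishing term,
$$k+H(F_{\mathcal P_i}\mid Z_i,F_{\mathcal D_0})+H(F_{\mathcal T}\mid Z_2,F_{\mathcal P_i}). \tag{6}$$
For $\mathcal S\subseteq\mathcal S'$ we have
$$H(F_{\mathcal S'}\mid Z,F_{\mathcal S})=|\mathcal S'|-|\mathcal S|-H(Z\mid F_{\mathcal S})+H(Z\mid F_{\mathcal S'}).$$
Averaging (6) over relabelings therefore gives (5).

For (b), send $F_{\mathcal D_0}$, followed by Slepian–Wolf bin indices of $F_{\mathcal P_i}$ and of $F_{\mathcal T}$ at rates just above the two conditional entropies in (6). The users of relay $i$ decode the first index, and the users in the overlap decode both in turn. ∎

Let $\mathcal C_k$ be the cone of non-increasing concave sequences on $\{k,\dots,N\}$ that vanish at $N$. By (3), each $\Phi_i$ restricts to an element of $\mathcal C_k$. Define
$$c_U(k)=U(k)-U(k+1),\qquad c_U(r)=2U(r)-U(r-1)-U(r+1)\quad(k<r<N).$$
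A sequence with $U(N)=0$ lies in $\mathcal C_k$ exactly when $c_U\ge0$. Summing twice gives
$$U(x)=\sum_{r=k}^{N-1}c_U(r)\big(N-\max(x,r)\big). \tag{7}$$
A layer $\alpha_r$ contributes exactly $\alpha_r(N-\max(x,r))$ to $\Phi_{\mathsf B}(x)$ and to $\Phi_2(x)$. Thus (7) turns sequences into layer sizes.

**Lemma 2.** *If $G,U_{\mathsf B},U_{\mathsf W}\in\mathcal C_k$ and $G\le U_{\mathsf B}+U_{\mathsf W}$, then $G=V_{\mathsf B}+V_{\mathsf W}$ for some $V_i\in\mathcal C_k$ with $V_i\le U_i$.*

*Proof.* The pairs $V_i\in\mathcal C_k$ with $V_i\le U_i$ and $V_{\mathsf B}+V_{\mathsf W}\ge G$ form a nonempty compact set. Choose a pair with the least sum of entries, and put $D=V_{\mathsf B}+V_{\mathsf W}-G$.

Suppose that $\max D>0$, and let $x$ be the largest maximizer. Then $x<N$ and $c_D(x)>0$. Since $c_G(x)\ge0$, we have $c_{V_i}(x)>0$ for some $i$. Lower $V_i(x)$ slightly. This keeps $c_{V_i}(x)$ and $D(x)$ nonnegative, and it does not decrease any other value of $c_{V_i}$. This contradicts minimality, so $D=0$. ∎

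The next two lemmas separate linear placements from the AND–OR placement.

**Lemma 3.** *Every linear placement satisfies $(N-x)J(x+1)\ge(N-x-1)J(x)$ for $0\le x<N$.*

*Proof.* View each cache as a space of linear forms in the library symbols. Delete from both spaces the coordinates of the files in $\mathcal S$, and let $K_{\mathcal S}$ be the intersection of the two images. Then $I(Z_{\mathsf B};Z_{\mathsf W}\mid F_{\mathcal S})$ equals $\dim K_{\mathcal S}$ field symbols.

For $j\notin\mathcal S$, deleting the coordinates of $F_j$ maps $K_{\mathcal S}$ into $K_{\mathcal S\cup\{j\}}$. The kernel consists of forms supported on $F_j$. The kernels for different $j$ are independent subspaces of $K_{\mathcal S}$, so their dimensions sum to at most $\dim K_{\mathcal S}$. Hence
$$\sum_{j\notin\mathcal S}\dim K_{\mathcal S\cup\{j\}}\ge(N-|\mathcal S|-1)\dim K_{\mathcal S}.$$
Average over $|\mathcal S|=x$. ∎

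**Lemma 4.** *The AND–OR placement has $\Phi_i(0)=\Phi_i(1)=M$ for both relays. For a random set $\mathcal S$ of files whose law is invariant under relabeling,*
$$\mathbb E\,J(|\mathcal S|)=\delta M\Pr\{1\notin\mathcal S,\ 2\notin\mathcal S,\ 3\in\mathcal S\},\qquad \mathbb E\,\Phi_2(|\mathcal S|)\le6M\Pr\{1\notin\mathcal S\}.$$

*Proof.* Different triples use independent bits, so their contributions add. Consider one triple, and neglect terms $o(s)$.

If its third file is not in $\mathcal S$, the two stored strings are uniform and independent given $F_{\mathcal S}$. If its third file is in $\mathcal S$, Fano's inequality lets us replace them by $a\vee b$ and $a\wedge b$. By Example 2, their mutual information is then $\delta\eta s$ bits when neither of the other two files is in $\mathcal S$, and zero otherwise.

When $|\mathcal S|\le1$, each stored string has conditional entropy $\eta s$ bits in both cases. The pair always has conditional entropy at most $2\eta s$ bits, and it has none when all three files are in $\mathcal S$. The sum of $\eta s$ over all triples is $M$ files. The claims follow, with a union bound for the last one. ∎

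## IV. Optimal Backhaul Transmission Load

### A. Known Direct Traffic

**Theorem 1.** *Fix $0\le k<N$ and any cache sizes $M_{\mathsf B},M_{\mathsf W}$, and consider the demands with $|\mathcal D_0|=k$. All layer sizes satisfying (1) achieve the load (2). Conversely, for every achievable $L$ there is one choice of layer sizes satisfying (1) such that*
$$L^{\rm lay}(d)\le\bar L(d)\qquad\text{for all these demands simultaneously.}$$
*Hence, for every symmetric law on these demands, $\mathsf L^\star=\mathsf L^{\rm lin}$ is the minimum of $\mathbb E\,L^{\rm lay}$ subject to (1). Likewise, layered schemes attain the optimal peak load over any set of these demands that is closed under relabeling.*

*Proof.* Achievability was shown in Section II. For the converse, take the profile of a scheme achieving $L$. Put $m_i=\Phi_i(k)$, so that $m_i\le\min(M_i,N-k)$.

*Case 1: $m_{\mathsf B}+m_{\mathsf W}>N-k$.* Use only the layers
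$$\alpha_k=1-\frac{m_{\mathsf W}}{N-k},\qquad \beta_k=1-\frac{m_{\mathsf B}}{N-k},\qquad \nu=1-\alpha_k-\beta_k.$$
They occupy $m_{\mathsf B}$ and $m_{\mathsf W}$ in the two caches, and
$$L^{\rm lay}(d)=k+\max\{\alpha_k(p_{\mathsf W}-k),\ \beta_k(p_{\mathsf B}-k)\}.$$
By (3), we have $\Phi_2(p_i)-\Phi_2(t)\le t-p_i$ and $\Phi_i(k)-\Phi_i(p_i)\le m_i(p_i-k)/(N-k)$. Inserting these into (5) for both relays gives $\bar L\ge L^{\rm lay}$.

*Case 2: $m_{\mathsf B}+m_{\mathsf W}\le N-k$.* We first enlarge $\Phi_2$ until it accounts for both caches in full. For $\lambda\in[0,1]$, let
$$G(x)=\sum_{y=x+1}^N\max\{\varphi_2(y),\lambda\},\qquad k\le x\le N.$$
As $\lambda$ grows, $G(k)$ moves continuously from $\Phi_2(k)$ to $N-k$. By (4), we can choose $\lambda$ with $G(k)=m_{\mathsf B}+m_{\mathsf W}$. Then $G\in\mathcal C_k$, and the decrements of $G$ lie between those of $\Phi_2$ and $1$.

Since $\varphi_2$ is non-decreasing, there is an $x_0\in\{k,\dots,N\}$ such that $G$ is affine on $[k,x_0]$ and equals $\Phi_2$ on $[x_0,N]$. The inequality $G\le\Phi_{\mathsf B}+\Phi_{\mathsf W}$ thus holds at $k$ and on $[x_0,N]$. By concavity of its right side, it holds everywhere.

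Lemma 2 now gives $G=V_{\mathsf B}+V_{\mathsf W}$ with $V_i\in\mathcal C_k$ and $V_i\le\Phi_i$. The value of $G(k)$ forces $V_i(k)=\Phi_i(k)$. Therefore (5) implies
$$\begin{aligned}\bar L(d)&\ge t-\big[V_{\mathsf B}(k)-V_{\mathsf B}(p_{\mathsf B})+G(p_{\mathsf B})-G(t)\big]\\&=t-\big[G(k)-G(t)\big]+\big[V_{\mathsf W}(k)-V_{\mathsf W}(p_{\mathsf B})\big].\end{aligned} \tag{8}$$

Set $\alpha_r=c_{V_{\mathsf B}}(r)$ and $\beta_r=c_{V_{\mathsf W}}(r)$ for $r<N$. By (7), these sum to $G(N-1)\le1$. Put the remaining size into $\alpha_N$, and set $\beta_N=\nu=0$. The caches then have sizes $V_i(k)=m_i\le M_i$. Again by (7), the last line of (8) equals
$$\sum_r(\alpha_r+\beta_r)\min(t,r)+\sum_r\beta_r(p_{\mathsf B}-r)^+.$$
The same argument for $i=\mathsf W$ gives the other term of the maximum in (2). The layer sizes do not depend on $d$. ∎

The proof preserves $\Phi_{\mathsf B}$ and $\Phi_{\mathsf W}$ at one point $k$ only. We now show that this restriction is necessary.

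### B. Uncertain Direct Traffic

Take $N=3$ and five equally likely coverage patterns:
$$(u_0,u_{\mathsf B},u_{\mathsf W},u_2)\in\{(0,0,0,1),\ (1,1,0,0),\ (1,0,1,0),\ (1,1,0,1),\ (1,0,1,1)\}. \tag{9}$$
The users who are present request distinct files, chosen uniformly.

Let $\mathsf L^{\rm Sh}$ be the best lower bound that follows from Shannon inequalities. It is the minimum of $\mathbb E\,h(X_d)$ over polymatroids $h$ on the files, the caches and all broadcasts $X_d$, subject to the following constraints: $h(F_{\mathcal S})=|\mathcal S|$; each cache has rank at most its size; caches and broadcasts have conditional rank zero given the library; and each class's files have conditional rank zero given what that class sees.

**Theorem 2.** *In the instance (9), with $M_{\mathsf B}=M_{\mathsf W}=M\in(0,2/3]$,*
$$\mathsf L^{\rm Sh}=\frac{11-\frac92M}{5}\;<\;\frac{11-\frac{13}3M}{5}\;\le\;\mathsf L^\star\;\le\;\frac{11-(4+\frac\delta3)M}{5}\;<\;\frac{11-4M}{5}=\mathsf L^{\rm lin}.$$

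*Proof.* Write $\sigma_x=\varphi_{\mathsf B}(x)+\varphi_{\mathsf W}(x)$ and $\gamma_x=\varphi_2(x)$, and let $\sigma=\sigma_1+\sigma_2+\sigma_3\le2M$.

For the five patterns, (5) gives $1-\gamma_1$, then $2-\varphi_i(2)$ for each relay, then $3-\varphi_i(2)-\gamma_3$ for each relay. Lemma 1(b) applies to all five. The best average load for a given profile is therefore $(11-\Gamma)/5$, where
$$\Gamma=\gamma_1+2\sigma_2+2\gamma_3=2\sigma-\sigma_1-J(0)+\Delta,\qquad \Delta=J(1)-2J(2). \tag{10}$$
The second expression follows from $J(x)=\sum_{y>x}(\sigma_y-\gamma_y)$. In particular, $\Gamma\le4M+\Delta$.

*Linear placements.* Lemma 3 with $x=1$ gives $\Delta\le0$, so $\Gamma\le4M$. The layers $\alpha_1=\beta_1=M/2$ and $\alpha_3=1-M$ have $(\sigma_x)=(\gamma_x)=(0,M,M)$, so they attain this value.

*The AND–OR placement.* Lemma 4 gives $\sigma=2M$, $\sigma_1=J(0)=J(2)=0$ and $J(1)=\delta M/3$. Thus $\Gamma=(4+\delta/3)M$.

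*Arbitrary placements.* The Zhang–Yeung inequality [16] states that any four discrete random variables satisfy
$$2I(C;D)\le I(A;B)+I(A;C,D)+3I(C;D\mid A)+I(C;D\mid B).$$
Let $C,D$ be the two caches and $A,B$ two files, and condition on the third file. Averaging over the order of the files gives $2J(1)\le\gamma_2+4J(2)$, that is, $2\Delta\le\gamma_2$. Moreover, $\sigma_2\le\sigma_3$ implies $\sigma_2\le M$, so
$$\Delta=\sigma_2-\gamma_2-J(2)\le M-\gamma_2.$$
Adding the two bounds gives $3\Delta\le M$. Hence $\Gamma\le13M/3$.

*The Shannon bound.* Relations (3)–(5) use only Shannon inequalities. They give $\gamma_1\le(\sigma-\gamma_3)/2$, $\gamma_3\le\sigma_3$ and $\sigma_2\le\sigma_3$. Therefore
$$\Gamma\le\tfrac12\sigma+2\sigma_2+\tfrac32\sigma_3\le\tfrac94\sigma\le\tfrac92M.$$
It remains to attain this value with a polymatroid. Give a set of $x$ files and $y$ caches the following rank $h_1$.

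| | $x=0$ | $x=1$ | $x=2$ | $x=3$ |
|---|---|---|---|---|
| $y=0$ | 0 | 1 | 2 | 3 |
| $y=1$ | 1 | 2 | 5/2 | 3 |
| $y=2$ | 2 | 5/2 | 3 | 3 |

The increments in each direction are nonnegative and non-increasing in both $x$ and $y$, so $h_1$ is a polymatroid. So is $h=Mh_1+(1-M)x$. Under $h$, each cache has rank $M$, and $\gamma_1=M/2$ and $\sigma_2=\gamma_3=M$. Thus $\Gamma=9M/2$.

We add the broadcasts by principal extensions [18]. For any polymatroid $h$, subset $\mathcal A$ and number $0\le\rho\le h(\mathcal A)$, the rule
$$h(\mathcal U\cup\{\xi\})=\min\{h(\mathcal U)+\rho,\ h(\mathcal U\cup\mathcal A)\}$$
extends $h$ to a polymatroid with one new element $\xi$. It satisfies $h(\xi)\le\rho$ and $h(\xi\mid\mathcal A)=0$. It also satisfies $h(\mathcal A\mid\mathcal U,\xi)=0$ whenever $h(\mathcal A\mid\mathcal U)\le\rho$.

For each demand of the instance, add $\xi_1$ on $F_{\mathcal P_i}$ and $\xi_2$ on $F_{\mathcal T}$, taking for $\rho$ the two conditional ranks in (6). Then $X_d=(F_{\mathcal D_0},\xi_1,\xi_2)$ meets the decoding constraints and has rank at most (6). For all other demands, let $X_d$ be the library. This gives $\mathsf L^{\rm Sh}\le(11-\frac92M)/5$. ∎

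The nonlinear gain does not depend on distinct requests or on a small library.

**Theorem 3.** *Let $N\ge3$, $n\ge1$ and $M_{\mathsf B}=M_{\mathsf W}=M\in(0,2N/9]$. There is a finitely supported law of the coverage pattern, with $u_0\in\{0,n\}$, such that $\mathsf L^\star<\mathsf L^{\rm lin}$ under independent uniform requests. For $n=N$ it can be chosen with at most $13N$ users and with $\mathsf L^{\rm lin}-\mathsf L^\star\ge10^{-4}M$.*

*Proof.* As in [1], regard requests as balls thrown into $N$ bins. Let $Y_j$ be the number of occupied bins after $j$ throws. Put $\tilde\Phi_i(j)=\mathbb E\,\Phi_i(Y_j)$ and $\tilde J(j)=\mathbb E\,J(Y_j)$. For a linear placement and $x<N$, Lemma 3 gives
$$\mathbb E[J(Y_{j+1})\mid Y_j=x]=\frac xNJ(x)+\frac{N-x}NJ(x+1)\ge\theta J(x).$$
The same bound holds at $x=N$, where $J$ vanishes. Fix $m>n$ and put $\kappa=\theta^{m-n}$. Every linear placement then satisfies
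$$\tilde J(m)\ge\kappa\tilde J(n). \tag{11}$$

Fix $\ell\ge1$. Draw a pattern with probability proportional to the weights below. Each of the first two rows is taken for both relays $i$ and for both values of $u_2$, so the total weight is $2+\kappa$.

| Direct users | Users of relay $i$ only | Users of both relays | Weight |
|---|---|---|---|
| $n$ | $m-n$ | $0$ or $\ell$ | $\kappa/2$ |
| $0$ | $m$ | $0$ or $\ell$ | $(1-\kappa)/2$ |
| $0$ | $0$ | $n$ | $\kappa$ |

Lemma 1(b) applies to every pattern. The best average load for a given profile is therefore $\mathbb E|\mathcal T|-\Gamma'/(2+\kappa)$, where
$$\begin{aligned}\Gamma'&=\sum_{i\in\{\mathsf B,\mathsf W\}}\big[\kappa\tilde\Phi_i(n)+(1-\kappa)\Phi_i(0)-\tilde\Phi_i(m)\big]+\tilde\Phi_2(m)-\tilde\Phi_2(m+\ell)+\kappa\big[\Phi_2(0)-\tilde\Phi_2(n)\big]\\&=\Phi_{\mathsf B}(0)+\Phi_{\mathsf W}(0)-\kappa J(0)+\kappa\tilde J(n)-\tilde J(m)-\tilde\Phi_2(m+\ell).\end{aligned}$$
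By (11), linear placements have $\Gamma'\le2M$.

For the AND–OR placement, Lemma 4 gives $J(0)=0$, $\tilde\Phi_2(j)\le6M\theta^j$ and $\tilde J(j)=\delta Mq_j$, where $q_j=(1-2/N)^j-(1-3/N)^j$. Hence
$$\mathsf L^{\rm lin}-\mathsf L^\star\ge\frac{M}{2+\kappa}\Big[\delta(\kappa q_n-q_m)-6\theta^{m+\ell}\Big]. \tag{12}$$
Now $q_n>0$ and $q_m/\kappa\le\theta^{m+n}$. The right side of (12) is thus positive if we take first $m$ and then $\ell$ large enough.

For $n=N$, take $m=3N$ and $\ell=10N$, and put $z=(1-2/N)^N$. Both $z$ and $\kappa=\theta^{2N}$ increase with $N$. Hence $1/27\le z\le\kappa$ and $64/729\le\kappa\le e^{-2}$. Since $1-3/N\le(1-2/N)\theta$, we have $q_N\ge z(1-e^{-1})$. Also $q_{3N}\le z^3\le z\kappa e^{-2}$. Consequently,
$$\kappa q_N-q_{3N}\ge z\kappa(1-e^{-1}-e^{-2})>0.0016.$$
So the right side of (12) exceeds $M(0.15\cdot0.0016-6e^{-13})/2.14>10^{-4}M$. ∎

Under symmetric demands, two caches are the fewest for which such a gain is possible. With a single relay and any direct traffic, Lemma 1(b) applies to every demand, and (7) with $k=0$ realizes every profile by MDS layers.

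## V. Results

We first evaluate Theorem 1 in the balanced setting of [1]. Write $P=\max(|\mathcal D_{\mathsf B}|,|\mathcal D_{\mathsf W}|)$ and $T=|\mathcal T|$. In this notation, the ECC load of [1] interpolates linearly between the memory–load points $(0,\mathbb ET)$, $(N/2,\mathbb EP/2)$ and $(N,0)$.

**Corollary 1.** *Fix a coverage pattern with $u_0=0$ and $u_{\mathsf B}=u_{\mathsf W}$. Assume independent uniform requests and equal cache sizes $M\in[0,N]$. Then $\mathsf L^\star$ is the lower convex envelope of $(N,0)$ and the points*
$$\Big(\frac{N-r}2,\ \mathbb E\min(T,r)+\tfrac12\mathbb E(P-r)^+\Big),\qquad r=0,\dots,N. \tag{13}$$
*ECC is optimal for every $M$ if $\theta^{u_{\mathsf B}+u_2}\ge1/2$.*

*Proof.* The mean of (2) is convex in the layer sizes and invariant under exchanging $\alpha$ and $\beta$. We may therefore take $\alpha=\beta$. The maximum in (2) then becomes $\sum_r\alpha_r(P-r)^+$, which gives (13).

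Put $g_r(x)=\min(x,r)-rx/N$. The load of point $r$ minus the ECC load at the same memory is $\mathbb Eg_r(T)-\frac12\mathbb Eg_r(P)$. The function $g_r$ is nonnegative and concave, and it vanishes at $N$. Thus $g_r(T)\ge g_r(P)(N-T)/(N-P)$ when $P<N$, and $g_r(T)=g_r(P)=0$ when $P=N$.

Let $Q=\min(|\mathcal D_{\mathsf B}|,|\mathcal D_{\mathsf W}|)$. Given their sizes, the two sets are independent and uniform, so
$$\mathbb E[N-T\mid P,Q]=\theta^{u_2}(N-P)(1-Q/N).$$
Given $P=p$, the law of $Q$ is a mixture of the laws of $|\mathcal D_{\mathsf B}|$ conditioned to be at most $p$ and to be less than $p$. Hence
$$\mathbb E[Q\mid P]\le\mathbb E|\mathcal D_{\mathsf B}|=N(1-\theta^{u_{\mathsf B}}).$$
It follows that $\mathbb Eg_r(T)\ge\theta^{u_{\mathsf B}+u_2}\,\mathbb Eg_r(P)$. Under the stated condition, no point of (13) lies below the ECC curve, which is convex. ∎

The uniform-demand examples of [1] have $N=100$ and $u_{\mathsf B}+u_2\le60$. Since $0.99^{60}>0.54$, ECC is exactly optimal in all of them, even among nonlinear schemes.

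With an occasional direct user, the instance (9) at $M=2/3$ gives the following values.

| Quantity | Average load |
|---|---|
| Best linear placement | $5/3\approx1.6667$ |
| AND–OR placement | $\approx1.6600$ |
| Lower bound for all schemes | $73/45\approx1.6222$ |
| Best Shannon-type bound | $8/5=1.6000$ |

The gains that we prove are numerically small, but they do not vanish in large systems. The optimal linear load never exceeds $N$, so at $M=2N/9$ the saving in Theorem 3 is at least a fixed fraction of it for every $N\ge3$.

## VI. Conclusions

For two relays and symmetric demands, MDS parities and XOR delivery attain every achievable load when the number of directly requested files is known at placement. One direct user of uncertain presence can make linear placement suboptimal and Shannon inequalities insufficient.

We have not determined $\mathsf L^\star$ in the instance (9). We also leave open whether nonlinear placement can reduce the average load for a fixed coverage pattern with two or more direct users.
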